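# AN ORDER-OPTIMAL REGION OF BROYDEN UPDATES FOR STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Secant updates are usually compared through some function of the eigenvalues of a scaled matrix. We compare them by their worst-case number of iterations, and we find the function of the eigenvalues that governs this number. Suppose that the Hessian lies between $A/\kappa$ and $A$, for an unknown positive definite $n\times n$ matrix $A$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A^{-1}B_0$, where $B_0$ is the initial approximation. For fixed $\kappa$ and fixed Wolfe parameters, the BFGS method reduces the error in the objective by a factor $\epsilon$ within
$$O\Big(n+\sum_i\log(1+\lambda_i)+\log\frac1\epsilon\Big)$$
iterations. Thus a large eigenvalue costs at most its logarithm, and a small one costs a bounded amount however small it is. The same bound holds on an explicit region of the Broyden class, which widens as the line search becomes more accurate.

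For $\kappa>1$, $n\ge3$, an Armijo parameter below $1/2$, and $\epsilon$ exponentially small in $n$, we prove a matching lower bound. It holds for every spectrum and for every rule that selects positive definite Broyden updates. In this range BFGS is therefore optimal in the Broyden class, up to a constant factor, for all spectra at once. Sizing breaks the lower bound: a fixed schedule replaces the sum of logarithms by its largest term.

**Key words:** least change secant methods, BFGS, Broyden class, iteration complexity, eigenvalues, Wolfe conditions, sizing.

## 1 Introduction

We ask which secant updates are best for the problem
$$(P)\qquad \min_{x\in\mathbb R^n}f(x),$$
where $f$ is twice continuously differentiable and
$$\kappa^{-1}A\preceq\nabla^2f(x)\preceq A\qquad\text{for all }x. \tag{1.1}$$
The matrix $A$ is symmetric positive definite (spd), and the method knows neither $A$ nor $\kappa$. Since $A$ is arbitrary, $\kappa$ measures departure from a quadratic. In particular, every strictly convex quadratic has $\kappa=1$. Ill conditioning is described instead by the eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ of $A^{-1}B_0$.

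Our starting point is the work of Wolkowicz and Zhao [19], which develops an idea of Byrd [1]. They treat each eigenvalue of the scaled update as a separate criterion and determine the efficient (Pareto optimal) updates, with and without sizing. This leaves a whole region of candidates. They list as open the question of what makes one update better than another, and they close by discussing the balance between correcting large eigenvalues and avoiding small ones. One-step efficiency does not settle the matter. The DFP update is efficient, yet it can fail to converge under Wolfe searches [10].

For BFGS, global convergence is due to Powell [14], and it was extended to the convex class, DFP excepted, in [3]. The quantitative theory rests on the measure of Byrd and Nocedal [2],
$$\Psi(\lambda)=\sum_i(\lambda_i-1-\log\lambda_i).$$
The closest result to ours is that of Jin, Jiang and Mokhtari [7, Theorem 4.1], which gives $O(\Psi(\lambda)+\kappa\log(1/\epsilon))$ iterations under Wolfe searches. The global bounds in [8, 16] use the same measure. It grows linearly with a large eigenvalue and is unbounded as a small one tends to zero. Logarithmic dependence on large eigenvalues appears in Powell's study of quadratics in two variables [15] and in the local theory of Rodomanov and Nesterov [17]. Faster rates are available when the secant pairs are replaced by Hessian information [9].

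We show that the appropriate measure is
$$W(\lambda)=\sum_i\log(1+\lambda_i)=\log\det(I+A^{-1}B_0). \tag{1.2}$$
For fixed $\kappa$ and Wolfe parameters, BFGS needs $O(n+W(\lambda)+\log(1/\epsilon))$ iterations. If $B_0\preceq A$, then $W(\lambda)\le n$, so no condition number of $A^{-1}B_0$ enters at all. This is a form of $n$-step termination that survives both inexact searches and nonquadratic terms. Under the restrictions stated in the abstract, no rule for choosing the Broyden parameter improves the bound by more than a constant factor, for any spectrum. Throughout, we count iterations in exact arithmetic and do not count evaluations inside the line search.

After the preliminaries, Section 2 defines the region of updates and proves the upper bound. Section 3 proves the lower bound and deduces optimality. Section 4 treats sizing.

### 1.1 Preliminaries

Write $g_k=\nabla f(x_k)$, $H_k=B_k^{-1}$ and $\Delta_k=f(x_k)-\min f$. Within one iteration we drop the index $k$ and write $+$ for $k+1$. The step $s=x_+-x$ is a positive multiple of $-Hg$. Put
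$$y=g_+-g,\qquad a=y^tHy,\qquad b=y^ts,\qquad c=s^tBs,\qquad \delta=-g^ts.$$
Each step satisfies the *Wolfe conditions*
$$f(x_+)\le f(x)-\sigma_1\delta,\qquad g_+^ts\ge-\sigma_2\delta, \tag{1.3}$$
where $0<\sigma_1<\sigma_2<1$. We set $\sigma=\sigma_1(1-\sigma_2)$. If a gradient vanishes, the method stops and all later $\Delta_k$ are zero. *Accuracy $\epsilon$* means $\Delta_k\le\epsilon\Delta_0$.

We parametrize the *Broyden class* as in [19]:
$$B_\phi=B-\frac{Bss^tB}{c}+\frac{yy^t}{b}+(1-\phi)\,c\,ww^t,\qquad w=\frac yb-\frac{Bs}c.$$
BFGS is $\phi=1$ and DFP is $\phi=0$. The matrix $B_\phi$ is spd exactly when
$$\chi=1+(1-\phi)\Big(\frac{ac}{b^2}-1\Big)=1+(1-\phi)\,c\,w^tHw$$
is positive. A *Broyden rule* is any way of choosing the $\phi_k$ so that $\chi_k>0$. It may use the whole history, and even $f$ itself. The inverse form of BFGS is
$$H_+=VHV^t+ss^t/b,\qquad V=I-sy^t/b. \tag{1.4}$$

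These formulas are invariant under linear changes of variables, so we take $A=I$ in all proofs. With $|\cdot|$ the Euclidean norm, we then have
$$|y|^2\le b\le|s|^2\le\kappa b,\qquad |s|^2\le2\kappa\delta,\qquad f(x)-f(x_+)\ge\sigma\delta^2/b. \tag{1.5}$$
The first chain holds because $y$ is an average Hessian times $s$. The second inequality follows from $0\ge f(x_+)-f(x)\ge-\delta+|s|^2/(2\kappa)$. The third follows from (1.3), which gives $b\ge(1-\sigma_2)\delta$.

## 2 The Optimal Region

Let $\nu=g_+^ts/\delta$ be the relative slope left by the line search. Define
$$\Phi_O=\Big\{\phi:\ \chi>0,\quad 2\,|1-\phi|\,\max(1,\chi)\,\nu^2\le\frac bc\Big\}. \tag{2.1}$$
We call $\Phi_O$ the *Optimal Region*. It is computable when the update is made, and it always contains a neighbourhood of BFGS. After an exact search it contains every spd member of the Broyden class.

**Theorem 2.1** *Suppose that (1.1) and (1.3) hold, that $B_0$ is spd, and that $\phi_k\in\Phi_O$ at every iteration. Let $R=2\cdot10^4\,\kappa/\sigma$. Then*
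$$\Delta_k\le\det\Big(I+\frac{A^{-1}B_0}R\Big)\,e^{-k/R}\,\Delta_0\qquad\text{for all }k\ge7n\log R. \tag{2.2}$$
*Hence accuracy $\epsilon$ is attained as soon as*
$$k\ge\max\Big\{7n\log R,\ \ R\log\frac1\epsilon+R\sum_{i=1}^n\log\Big(1+\frac{\lambda_i}R\Big)\Big\}. \tag{2.3}$$

We have not tried to optimize the constants. The proof needs a reduction to BFGS form and two potential functions, one for each end of the spectrum.

### 2.1 Reduction to BFGS Form

Let
$$C_k=B_k-\frac{g_kg_k^t}{g_k^tH_kg_k}=B_k-\frac{B_ks_ks_k^tB_k}{c_k}.$$
This matrix is positive semidefinite, with null space spanned by $s_k$. For $r>0$ we use, at iteration $k$, the norm
$$|z|_r^2=z^t(I+C_k/r)^{-1}z.$$
It is nondecreasing in $r$ and at most $|z|^2$. Since $Cs=0$, the Cauchy–Schwarz inequality and (1.5) give
$$b/\kappa\le b^2/|s|^2\le|y|_r^2\le b. \tag{2.4}$$

**Lemma 2.2** *There are vectors $v_k$, positive multiples $\hat g_k$ of $g_k$, and numbers $\omega_k,\omega_k'\in[\frac12,2]$ with the following properties.*

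1. *The matrices $M_k=C_k+v_kv_k^t$ satisfy $M_0=B_0$ and $M_{k+1}=C_k+\omega_ky_ky_k^t/b_k$.*
2. *The quadratic forms of $C_{k+1}$ and $C_k+\omega_k'g_kg_k^t/b_k$ agree on $g_{k+1}^\perp$.*
3. *For every $r>0$, $\ |\hat g_k|_r^2\le2|v_k|_r^2+3$ and $|v_k|_r^2\le8|\hat g_k|_r^2+2r$.*

**Proof.** Take $v_0=\hat g_0=g_0/(g_0^tH_0g_0)^{1/2}$. If an update coincides with BFGS, make the same choice at the new point and take $\omega=\omega'=1$. Then $M_+=B_+$, and part 2 holds because $y$ and $-g$ agree as functionals on $g_+^\perp$.

Otherwise $w\ne0$. Put
$$\hat y=y/\sqrt b,\qquad \hat w=w/(w^tHw)^{1/2},\qquad G=C-\hat w\hat w^t.$$
Since $w^ts=0$, the matrix $G$ is positive semidefinite with null space $\operatorname{span}\{s,Hw\}$, and
$$B_+=G+\hat y\hat y^t+\chi\hat w\hat w^t.$$
From $Bs/c=-g/\delta$ we obtain $g_+=\delta(w+\nu y/b)$. So $g_+$ is a positive multiple of $\tau\hat y+\hat w$, where $\tau=\nu/(b\,w^tHw)^{1/2}$. Condition (2.1) becomes
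$$\max(1,\chi)\,|\chi-1|\,\tau^2\le\tfrac12. \tag{2.5}$$

The functionals $\hat y,\hat w$ are independent on the null space of $G$. Hence $H_+(\tau\hat y+\hat w)$ is the vector of that space on which they take the values $\tau$ and $1/\chi$. Writing $D=1+\chi\tau^2$, we find
$$C_+=G+zz^t,\qquad z=(\hat y-\chi\tau\hat w)/\sqrt D.$$
Define
$$\omega=\frac1{1-\chi(\chi-1)\tau^2},\qquad \omega'=1+(\chi-1)\tau^2,$$
$$v_+=\frac{\omega\chi\tau\hat y+\hat w}{\sqrt{\omega D}},\qquad \hat g_+=\frac{\tau\hat y+\hat w}{\sqrt{\omega D}}.$$
By (2.5), $\omega$ and $\omega'$ lie in $[\frac12,2]$. Expanding gives $zz^t+v_+v_+^t=\omega\hat y\hat y^t+\hat w\hat w^t$, which is part 1.

On $g_+^\perp$ we have $\hat w=-\tau\hat y$, $z=\sqrt D\,\hat y$ and $\hat y=-g/\sqrt b$ as functionals. There $C_+-C$ acts as $(D-\tau^2)gg^t/b$, which is part 2.

Finally,
$$v_+-\hat g_+=(\chi-1)\tau\sqrt{\omega D}\;\hat y,\qquad v_+-\omega\hat g_+=(\chi-1)\tau\sqrt\omega\;z.$$
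By (2.5), the squares of the two coefficients are at most $3/2$ and $1$. In the norm formed with $C_+$ we have $|\hat y|_r\le|\hat y|\le1$. Also $|z|_r^2\le r$, because $zz^t\preceq C_+$. Part 3 follows. □

For positive semidefinite $X$ put $D_r(X)=\det(I+X/r)$. Part 1 gives
$$D_r(M)=D_r(C)\Big(1+\frac{|v|_r^2}r\Big),\qquad D_r(M_+)=D_r(C)\Big(1+\frac{\omega|y|_r^2}{rb}\Big). \tag{2.6}$$

### 2.2 Large Eigenvalues

A large eigenvalue can prevent $\Delta_k$ from falling appreciably for many iterations. We therefore follow the part of the error that is accessible with the current matrix. This is the gap between $f$ and a Moreau envelope,
$$E(x,X)=f(x)-\min_z\Big\{f(z)+\frac{(z-x)^tX(z-x)}{2\kappa R}\Big\}.$$
It is nonnegative and nonincreasing in $X$, and $E(x_k,0)=\Delta_k$. Multiplication by a determinant reverses the monotonicity. (Determinant potentials for the matrices alone are used in [2, 17].)

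**Lemma 2.3** *If $0\preceq X\preceq Y$, then $E(x,X)D_R(X)\le E(x,Y)D_R(Y)$.*

**Proof.** It suffices to treat $Y=X+vv^t$. Then $D_R(Y)=(1+u)D_R(X)$, where $u=v^t(RI+X)^{-1}v$.

The function $F(d)=f(x+d)+d^tXd/(2\kappa R)$ has Hessian at least $(RI+X)/(\kappa R)$. Let $d$ be its minimizer, and put $Q=d^t(RI+X)d/(\kappa R)$. For $0\le\theta\le1$, strong convexity gives
$$F(0)-F(\theta d)\ge\theta E(x,X)+\theta(1-\theta)Q/2.$$
Also $(v^td)^2/(\kappa R)\le uQ$. Using $x+\theta d$ as a trial point, we get
$$E(x,Y)\ge\theta E(x,X)+\theta(1-\theta-\theta u)Q/2.$$
Now take $\theta=1/(1+u)$. □

We measure the progress of a step by
$$p_k=\frac{\delta_k^2}{b_k\,|g_k|_R^2}.$$

**Lemma 2.4** *For every $k$,*
$$\Delta_k\le\Delta_0\,D_R(B_0)\,\exp\Big(\frac{2k}R-\frac{2\sigma}\kappa\sum_{j<k}p_j\Big).$$

**Proof.** The bound $f(x+d)\ge f(x)+g^td+|d|^2/(2\kappa)$ gives $E(x,C)\le\kappa|g|_R^2/2$. Since $Cs=0$, the minima in $E(x,C)$ and $E(x_+,C)$ are equal. By (1.5),
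$$E(x_+,C)=E(x,C)-\big(f(x)-f(x_+)\big)\le(1-2\sigma p/\kappa)\,E(x,C).$$
Next, $E(x_+,M_+)\le E(x_+,C)$, while $D_R(M_+)\le(1+2/R)D_R(C)$ by (2.4) and (2.6). Lemma 2.3, applied to $C\preceq M$, now yields
$$E(x_+,M_+)D_R(M_+)\le e^{2/R-2\sigma p/\kappa}\,E(x,M)D_R(M).$$
Multiply these inequalities. At the start, $E(x_0,B_0)\le\Delta_0$. At the end, $\Delta_k\le E(x_k,M_k)D_R(M_k)$ by Lemma 2.3 with $X=0$. □

### 2.3 Small Eigenvalues

It remains to bound the mean of the $p_k$ from below without using $\det B_0$. Fix two small scales,
$$\alpha=10^{-6}\kappa^{-4},\qquad \beta=1/(8\kappa^2).$$
Let $\bar C_k$ be the compression of $C_k$ to the hyperplane $g_k^\perp$, and put
$$\Theta_k=\frac{\det(\alpha I+\bar C_k)}{\det(\beta I+\bar C_k)}.$$
Whatever the eigenvalues are, $(\alpha/\beta)^n\le\Theta_k\le1$. Call a step *short* if
$$2\delta\,|y|_\alpha\le b\,|g|_\alpha.$$

**Lemma 2.5** *Every step has $\Theta/\Theta_+\le2$. A short step has $\Theta/\Theta_+\le160\kappa^3\alpha$.*

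**Proof.** The matrix $N=C+\omega'gg^t/b$ is spd. Its compression to $g^\perp$ is $\bar C$, and by Lemma 2.2 its compression to $g_+^\perp$ is $\bar C_+$. Put $Q_r(z)=z^t(rI+N)^{-1}z$. The compression of $rI+N$ to $z^\perp$ has determinant $\det(rI+N)\,Q_r(z)/|z|^2$. Therefore
$$\frac\Theta{\Theta_+}=\frac{Q_\alpha(g)}{Q_\beta(g)}\cdot\frac{Q_\beta(g_+)}{Q_\alpha(g_+)}. \tag{2.7}$$

Since $Ns=-\omega'\delta g/b$, we have $Q_r(g)\le g^tN^{-1}g=b/\omega'$. The Cauchy–Schwarz inequality gives
$$Q_\beta(g)\ge\frac{\delta^2}{\beta|s|^2+\omega'\delta^2/b}.$$
By (1.5), the first factor in (2.7) is at most $1+2\beta b|s|^2/\delta^2\le1+8\kappa^2\beta=2$. The second factor is at most 1. This proves the first assertion.

For a short step, let
$$z=s+\delta\,(I+C/\alpha)^{-1}g\,/\,|g|_\alpha^2.$$
Then $g^tz=0$. Consequently
$$g_+^tz=y^tz\ge b-\delta|y|_\alpha/|g|_\alpha\ge b/2,$$
$$z^t(\alpha I+N)z=\alpha\big(|s|^2-\delta^2/|g|_\alpha^2\big)\le\alpha\kappa b.$$
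It follows that $Q_\alpha(g_+)\ge b/(4\kappa\alpha)$. On the other hand,
$$Q_\beta(g_+)\le2Q_\beta(g)+2Q_\beta(y)\le4b+2b/\beta\le20\kappa^2b.$$
So the second factor in (2.7) is at most $80\kappa^3\alpha$. □

**Proof of Theorem 2.1.** Let $k\ge7n\log R$. We may assume that $g_0,\dots,g_k$ are nonzero. We may also assume that $k\ge R\log D_R(B_0)$, since otherwise (2.2) follows from $\Delta_k\le\Delta_0$. Define
$$Z_j=\Theta_j\,\frac{D_\alpha(M_j)}{D_R(M_j)},\qquad u_j=|v_j|_R^2,\qquad \tilde u_j=\frac{1+u_j}{1+u_j/R}.$$

We have $(\alpha/\beta)^n\le Z_j\le(R/\alpha)^n$ and $R\beta/\alpha^2\le R^7$. Hence
$$Z_0/Z_k\ge R^{-7n}\ge e^{-k}. \tag{2.8}$$
By (2.4) and (2.6),
$$\frac{D_R(M_{j+1})}{D_R(M_j)}\le\frac{1+2/R}{1+u_j/R}. \tag{2.9}$$
Since $D_R(M_k)\ge1$ and $\tilde u_j\le1+R\log(1+u_j/R)$, this implies
$$\sum_{j<k}\tilde u_j\le k+R\log D_R(B_0)+2k\le4k. \tag{2.10}$$

Now consider a single step. From (2.4), (2.6) and Lemma 2.2,
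$$\frac{D_\alpha(M)}{D_\alpha(M_+)}\le\frac{2b\,(3\alpha+8|\hat g|_\alpha^2)}{|y|_\alpha^2}\le6\kappa\alpha+16\,\frac{b\,|\hat g|_\alpha^2}{|y|_\alpha^2}, \tag{2.11}$$
and $|\hat g|_\alpha^2\le|\hat g|_R^2\le3(1+u)$.

If the step is not short, then $b|g|_\alpha^2/|y|_\alpha^2\le4\delta^2/b=4p|g|_R^2$. Since $\hat g$ is a multiple of $g$, (2.11) is at most $(6\kappa\alpha+192p)(1+u)$. With Lemma 2.5 and (2.9), this gives
$$Z/Z_+\le(24\kappa\alpha+768p)\,\tilde u.$$
If the step is short, we use (2.4) to bound (2.11) by $54\kappa(1+u)$. Lemma 2.5 and (2.9) then give
$$Z/Z_+\le17280\,\kappa^4\alpha\,\tilde u.$$
In both cases $Z/Z_+\le(0.02+768p)\,\tilde u$.

Let $\bar p$ be the mean of $p_0,\dots,p_{k-1}$. Multiply over the steps and apply the arithmetic–geometric mean inequality to each of the two factors. By (2.8) and (2.10),
$$e^{-1}\le4\,(0.02+768\,\bar p).$$
Thus $\bar p\ge1/12000$. The exponent in Lemma 2.4 is then at most $(2-\frac{10}3)k/R$, which proves (2.2). □

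A term of order $n$ cannot be removed from (2.3). Take $f=|x|^2/2$, $x_0=(1,\dots,1)^t$ and $H_0=\operatorname{diag}(\theta,\dots,\theta^n)$. Every Broyden rule keeps $x_k-x_0$ in $\operatorname{span}\{H_0x_0,\dots,H_0^kx_0\}$. As $\theta\to\infty$, one Vandermonde minor dominates, so for $k\le n$ this subspace tends to a coordinate subspace. Hence $\Delta_k\ge(1-k/n-o(1))\Delta_0$, although $W(\lambda)\to0$.

## 3 A Lower Bound for the Broyden Class

We now show that the logarithms in (2.3) must be paid for separately, even on functions whose Hessians are uniformly close to a constant matrix.

**Theorem 3.1** *Let $\kappa>1$ and $\sigma_1<1/2$. There is $K=K(\kappa,\sigma_1)$ with the following property. Let $1\le m\le n/3$, $\lambda_1\ge\dots\ge\lambda_n>0$ and $0<\epsilon\le e^{-Km}$. Then there are a point $x_0$ and a $C^\infty$ function $f$, satisfying (1.1) with $A=I$, such that:*

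1. *exact line searches on $f$ satisfy (1.3);*
2. *with these searches and $B_0=\operatorname{diag}(\lambda_i)$, every Broyden rule needs at least*
$$\frac1K\Big(\sum_{i=1}^m\log(1+\lambda_i)+\log\frac1\epsilon\Big)$$
*iterations to attain accuracy $\epsilon$.*

For a given rule, let $\mathcal N(\lambda,\epsilon)$ be the worst-case number of iterations needed for accuracy $\epsilon$. The worst case is taken over all $f$, $A$, $x_0$, $B_0$ and steps satisfying (1.1) and (1.3) for which $A^{-1}B_0$ has spectrum $\lambda$.

**Corollary 3.2** *Fix $\kappa>1$ and Wolfe parameters with $\sigma_1<1/2$. There is a constant $K$ such that, for all $n\ge3$, all spectra $\lambda$ and all $0<\epsilon\le e^{-Kn}$,*
$$\mathcal N(\lambda,\epsilon)\ge K^{-1}\big(W(\lambda)+\log(1/\epsilon)\big)\quad\text{for every Broyden rule},$$
$$\mathcal N(\lambda,\epsilon)\le K\big(W(\lambda)+\log(1/\epsilon)\big)\quad\text{for BFGS and every other rule in }\Phi_O.$$

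**Proof.** For the lower bound take $m=\lfloor n/3\rfloor\ge n/5$. The $m$ largest terms of (1.2) then sum to at least $W(\lambda)/5$. The upper bound follows from (2.3), since we may assume $n\le\log(1/\epsilon)$. □

The proof of the theorem uses two classical facts about exact line searches on strictly convex functions. By Dixon's theorem [6], all Broyden rules generate the same points from the same $x_0$ and $B_0$. We may therefore work with BFGS. Also, BFGS minimizes a strictly convex quadratic in $d$ variables within $d$ steps, from any spd matrix [12, Theorem 6.4].

We first trap the method on a planar spiral, where it spends a time of order $\log\Lambda$ while ignoring a direction with eigenvalue $\Lambda$. We then nest such traps inside one another. Prescribing a self-similar orbit and interpolating it is a device familiar from the nonconvex examples in [5, 11].

### 3.1 The Cost of One Eigenvalue

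Below, $\rho>0$ is sufficiently small. Constants in $O(\cdot)$ are absolute, and those in $O_\rho(\cdot)$ depend only on $\rho$. Fix a smooth function $h$ that equals 1 on $[0,\frac18]$ and 0 on $[\frac14,\infty)$.

A *module* is a $C^\infty$ function $F$ on $\mathbb R^2$ or $\mathbb R^3$ such that
$$\nabla^2F=I+O(\rho),\qquad \nabla F(e_1)=e_1,\qquad \nabla F(0)=-\rho e_2.$$
We run BFGS on $F$ with exact searches, starting from $\xi_0=e_1$ and a diagonal spd matrix. Then $\xi_1=0$, and the first diagonal entry does not affect the run. The minimizer $z$ of $F$ and the iterates $\xi_k$, $k\ge1$, are all $O(\rho)$. An index $\ell\ge1$ is an *exit* if
$$|\xi_\ell-z|\ge\rho^6,\qquad |\xi_{\ell+1}-z|\le2\rho\,|\xi_\ell-z|. \tag{3.1}$$

Identify $\mathbb R^2$ with $\mathbb C$, and let
$$\theta=\arctan\rho,\qquad \gamma=e^{i\theta},\qquad \zeta=1-\gamma^2=-2i\gamma\sin\theta,\qquad z_0=i\rho/\gamma.$$
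Prescribe points $\pi_k$ and gradients $q_k$ by $\pi_0=q_0=1$ and
$$q_k=-i\rho\,\zeta^{k-1},\qquad \pi_k=z_0+q_k/\gamma\qquad(k\ge1).$$
The numbers $d_k=|q_k|$ satisfy $\rho d_k\le d_{k+1}\le2\rho d_k$. For $J\ge2$ define
$$F_J(\xi)=\tfrac12|\xi-z_0|^2+\sum_{k=0}^J(q_k-\pi_k+z_0)^t(\xi-\pi_k)\;h\big(|\xi-\pi_k|/d_k\big). \tag{3.2}$$

**Lemma 3.3** *The function $F_J$ is a planar module with minimizer $z_0$, and $\xi_k=\pi_k$ for $k\le J$. The index 1 is an exit. The same points are generated by any spd updates that satisfy the secant equation.*

**Proof.** The summands in (3.2) have disjoint supports, none of which contains $z_0$, and $|q_k-\pi_k+z_0|\le\rho d_k$. Hence $\nabla^2F_J=I+O(\rho)$ uniformly in $J$, and $\nabla F_J(\pi_k)=q_k$.

The prescribed steps and gradient differences are
$$\bar s_0=-1,\qquad \bar y_0=-\gamma/\cos\theta,\qquad \bar s_k=-\gamma q_k,\qquad \bar y_k=-\gamma^2q_k\quad(k\ge1).$$
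Thus $q_{k+1}\perp\bar s_k$ and $\bar s_{k+1}\perp\bar y_k$ for all $k\ge0$. After an exact search, the secant equation makes the next direction orthogonal to $y$. In the plane this determines the search line, so $\xi_k=\pi_k$ by induction. Finally, (3.1) holds for $\ell=1$ because $d_1=\rho$ and $d_2\le2\rho d_1$. □

**Lemma 3.4** *For every diagonal spd initial approximation on $\mathbb R^3$, with third entry $\Lambda$, there is a module with an exit $\ell\ge K_\rho^{-1}\log(1+\Lambda)$. The constant $K_\rho$ depends only on $\rho$.*

**Proof.** Read (3.2) on $\mathbb R^3=\mathbb C\times\mathbb R$, with $J\ge3$ to be chosen, and put
$$F(\xi)=F_J(\xi)-d_3\,(e_3^t\xi)\,h\big(|\xi-z_0|/d_2\big).$$
This is a module with minimizer $z=z_0+d_3e_3$. It is quadratic on the ball $|\xi-z|\le d_3/2$. Moreover,
$$\nabla F(\xi)=q_k+(\xi-\pi_k)-d_3e_3\qquad\text{if }|\xi-\pi_k|\le d_k/8,\quad 3\le k\le J. \tag{3.3}$$
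The added term vanishes on the plane and near $\pi_0,\pi_1,\pi_2$. Hence $\xi_k=\pi_k$ for $k\le3$.

*Comparison with the planar run.* Let $\bar H_k$ be the inverse approximations of the planar run, bordered by zeros. In the plane, the matrix $V^t$ of step $k-1$ has range $\operatorname{span}\{\bar y_{k-2}\}$, and $\bar H_{k-1}\bar y_{k-2}=\bar s_{k-2}$. By (1.4), $\bar H_k$ is therefore determined by the last two secant pairs. So the $\bar H_k$, $k\ge3$, are rotations of one matrix that depends only on $\rho$. Also $\bar s_k=-\alpha_0\bar H_kq_k$ for $k\ge3$, with $\alpha_0>0$ depending only on $\rho$.

For $k\ge3$ put
$$\mu_k=(e_3^tH_ke_3)^{1/2},\qquad \eta_k=\frac{|\xi_k-\pi_k|}{d_k}+\|H_k-\bar H_k\|+\frac{\mu_k}{d_k}.$$
With the matrix $V$ of step 2, we have $H_3=\bar H_3+\Lambda^{-1}(Ve_3)(Ve_3)^t$ and $|Ve_3|\le2$. Thus $\eta_3=O_\rho(\Lambda^{-1/2})$ for $\Lambda\ge1$.

We claim that there are $\eta_*\in(0,\frac18]$ and $L\ge2$, depending only on $\rho$, such that
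$$3\le k<J,\quad \eta_k\le\eta_*\quad\Longrightarrow\quad\eta_{k+1}\le L\eta_k. \tag{3.4}$$
Indeed, $|H_ke_3|\le\|H_k\|^{1/2}\mu_k$ and $\mu_k\le\eta_kd_k$. By (3.3), the direction $u=-H_k\nabla F(\xi_k)$ satisfies
$$u=\bar s_k/\alpha_0+O_\rho(\eta_kd_k),\qquad e_3^tu=O_\rho(\mu_kd_k).$$
Hence $\xi_k+\alpha_0u=\pi_{k+1}+O_\rho(\eta_kd_k)$. By (3.3) and $q_{k+1}\perp\bar s_k$, the derivative of $F$ along $u$ at this point is $O_\rho(\eta_kd_k^2)$. Strong convexity shows that the exact step length is $\alpha_0+O_\rho(\eta_k)$.

It follows that $\xi_{k+1}-\pi_{k+1}$, $s-\bar s_k$ and $y-\bar y_k$ are all $O_\rho(\eta_kd_k)$. Here the constant term $-d_3e_3$ cancels in $y$. Formula (1.4) is smooth in $(H,s/d_k,y/d_k)$, so $\|H_{k+1}-\bar H_{k+1}\|=O_\rho(\eta_k)$. Finally $e_3^ts=O_\rho(\mu_kd_k)$, and so
$$\mu_{k+1}^2=\big|H_k^{1/2}\big(e_3-y\,e_3^ts/b\big)\big|^2+(e_3^ts)^2/b=O_\rho(\mu_k^2).$$
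This proves (3.4).

The number $\eta_3$ does not depend on $J$. Let $J$ be the largest integer $J\ge3$ with $L^{J-3}\eta_3\le\eta_*$, or let $J=3$ if there is none. Then $J\ge K_\rho^{-1}\log(1+\Lambda)$. For $3\le k\le J$ we have $|\xi_k-\pi_k|\le d_k/8$, and therefore
$$\tfrac78d_3\le|\xi_k-z|\le3d_3. \tag{3.5}$$

*The exit.* The iterates converge to $z$ by Theorem 2.1. Let $k_0>3$ be the first index with $|\xi_{k_0}-z|\le d_3/4$. Since $F$ decreases and $\nabla^2F=I+O(\rho)$, all later iterates lie in the ball where $F$ is quadratic. So $z$ is reached by iteration $k_0+3$.

Let $\ell\ge3$ be the first index that satisfies the second inequality in (3.1). Then $\ell\le k_0+2$, and $\ell\ge J$ by (3.5). If $\ell<k_0$, then $|\xi_\ell-z|>d_3/4$. Otherwise, at most three steps lead from $\xi_{k_0-1}$ to $\xi_\ell$, and each multiplies the distance to $z$ by more than $2\rho$. In either case $|\xi_\ell-z|\ge(2\rho)^3d_3/4\ge\rho^6$. □

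### 3.2 Adding the Costs

**Proof of Theorem 3.1.** It suffices to construct functions with $\nabla^2f=I+O(\rho)$. To see this, choose $\eta>0$ with $(1-\eta)/(1+\eta)\ge\max(1/\kappa,2\sigma_1)$, and choose $\rho$ so that $\|\nabla^2f-I\|\le\eta$. An exact step has
$$f(x)-f(x_+)\ge(1-\eta)|s|^2/2,\qquad \delta=b\le(1+\eta)|s|^2,$$
so it satisfies (1.3). We apply the construction to $(1+\eta)B_0$ and then divide both $f$ and this matrix by $1+\eta$. This gives (1.1) and leaves the iterates unchanged.

It also suffices to obtain the two terms of the bound separately, and then take the worse function.

*The term $\log(1/\epsilon)$.* Use $F_J$, with $J$ large, in two coordinates, and add half the sum of squares of the others. By Lemma 3.3, $\Delta_k/\Delta_0\ge d_k^2/4\ge\rho^{3k}$ for $1\le k\le J$. This gives the required bound.

*Linking modules.* For the other term we use $m$ modules from Lemma 3.4, with a copy of the planar module $F_2$ between consecutive ones.

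At the start of each module we have a point $x$, a gradient $g$, an inverse approximation $H$, and a proposed step $s$ that is a positive multiple of $-Hg$. We maintain two properties:

(a) each coordinate vector $e_i$ not yet used is orthogonal to $s$ and $g$, and $He_i=e_i/\lambda_i$;

(b) $|g+s|=O(\rho)|s|$.

Initially $x=g=-s=e_n$.

Let $U$ consist of one or two unused coordinate vectors, according as the next module $F$ is planar or not. The $i$-th three-dimensional module receives $e_i$ as its third axis, so that $\Lambda=\lambda_i$. In all, $3m\le n$ coordinates are used. Put
$$\bar x=x+s,\qquad \delta=-g^ts,\qquad T=[-s,\ \sqrt\delta\,U],\qquad S=[g,\ \sqrt\delta\,U].$$
Then $S^tT=\delta I$. If $F$ is the $j$-th module in the chain, define
$$f_j(x')=\delta\big(F(\xi)-\min F\big)+\tfrac12|x'-\bar x-T\xi|^2,\qquad \xi=S^t(x'-\bar x)/\delta.$$
By (b), $T/\sqrt\delta$ and $S/\sqrt\delta$ are within $O(\rho)$ of the same matrix with orthonormal columns. Hence $\nabla^2f_j=I+O(\rho)$. Also $\nabla f_j(\bar x+T\xi)=S\nabla F(\xi)$, and in particular $\nabla f_j(x)=g$.

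By (a), $HS=T\hat H$ with $\hat H$ diagonal and spd. Formula (1.4) preserves the relation $HS=T\hat H$ when $\hat H$ is updated along the run on $F$. So the run on $f_j$ from $(x,H)$ consists of the points $\bar x+T\xi_k$. We retain these points up to the exit $\ell$. The point, gradient and matrix at the exit, together with the proposed step $T(\xi_{\ell+1}-\xi_\ell)$, are passed to the next module.

Property (a) persists because all steps and gradients are orthogonal to the unused coordinates. For (b), let $z_j$ be the minimizer of $f_j$, let $x$ now denote the exit point, and put $r_j=|x-z_j|$. By (3.1), the data passed on satisfy
$$g=(x-z_j)+O(\rho)r_j,\qquad s=-(x-z_j)+O(\rho)r_j. \tag{3.6}$$
The constants do not accumulate along the chain. A planar module entered with $|s|\le2\sqrt\delta$ passes on the gradient $-\rho\sqrt\delta\,U$ and the step $\rho(s\sin\theta+\sqrt\delta\,U\cos\theta)$. These satisfy (b) with the bound $3\rho$, whatever the previous constant was.

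*Gluing.* The retained points of module $j$ are at distance at least $r_j/2$ from $z_j$, because $f_j$ decreases along them. By (3.6), the point $z_{j+1}$ and all new points of module $j+1$ are within $O(\rho)r_j$ of $z_j$. Together with (3.1), this gives
$$\rho^7r_j\le r_{j+1}\le O(\rho)\,r_j.$$
Define
$$f(x)=f_1(x)+\sum_{j=1}^{2m-2}h\big(|x-z_j|/r_j\big)\big(f_{j+1}(x)-f_j(x)\big).$$
The support of each cutoff lies in the set where all earlier cutoffs equal 1. So at most one cutoff varies near any point. Where the $j$-th one varies, $f_{j+1}-f_j$ has value $O(\rho)r_j^2$, gradient $O(\rho)r_j$ and Hessian $O(\rho)$. Thus $\nabla^2f=I+O(\rho)$ everywhere.

At every retained point, $f$ has the prescribed gradient, and that gradient is orthogonal to the preceding step. Since $f$ is strictly convex, these points are its BFGS iterates under exact searches.

By Lemma 3.4, reaching the last exit takes at least $K_\rho^{-1}\sum_{i\le m}\log(1+\lambda_i)$ steps. The minimizer of $f$ is $z_{2m-1}$, and $\Delta_0\le1$. The error at the last exit is at least
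$$r_{2m-1}^2/4\ge\rho^{28m}/4>\rho^{29m}.$$
So accuracy $\epsilon\le\rho^{29m}$ has not yet been attained there. □

## 4 Sizing

To *size* at iteration $k$ is to replace $B_k$ by $t_kB_k$, with $t_k>0$, before updating [4, 13]. The classical factors are $b/c$ and $a/b$, often applied only at the first iteration [18]. The measure $W$ shows both what sizing can gain and what it can lose. The doubling schedule in part 2 below is similar to the restarts in [16].

**Theorem 4.1** *Suppose that (1.1) and (1.3) hold, and let $R$ be as in Theorem 2.1.*

1. *If BFGS is sized only at the first iteration, with any $t_0\le1/\lambda_1$, it attains accuracy $\epsilon$ as soon as $k\ge\max\{7n\log R,\ n+R\log(1/\epsilon)\}$.*
2. *Let $t_k=2^{-k}$ when $k$ is a power of 2, and let $t_k=1$ otherwise. Then sized BFGS attains accuracy $\epsilon$ within*
$$4\max\{7n\log R,\ \ 2n+R\log(1/\epsilon),\ \ \log_2(1+\lambda_1)\}$$
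*iterations.*
3. *Under the hypotheses of Corollary 3.2, every Broyden rule that is sized only at the first iteration, by $b/c$ or by $a/b$, needs at least $K^{-1}\sum_i\log(1+\lambda_i/\lambda_n)$ iterations in the worst case.*

**Proof.** Sizing does not change the current search direction. So a run sized at iteration $k$ is, until the next sizing, an unsized run from $(x_k,t_kB_k)$. Part 1 now follows from (2.3) and $R\log(1+\lambda/R)\le\lambda$.

For part 2, (1.5) shows that a BFGS update raises the largest eigenvalue by at most 1. Hence $\|B_k\|\le\lambda_1+k$. Let $k$ be the least power of 2 that is at least the stated maximum. Then $\|t_kB_k\|\le2$, and (2.3) gives accuracy $\epsilon$ by iteration $2k$.

For part 3, consider the chain in Section 3.2. Its first secant pair is $s=-e_n$, $y=-e_n-\rho u$, where $u$ is another coordinate vector. This pair does not depend on the rest of the construction. It fixes $t_0$, and $a/b\ge b/c=1/\lambda_n$. We may therefore build the chain for the matrix $t_0B_0$. Dividing $f$ by $1+\eta$ divides $t_0$ by the same factor and leaves the iterates unchanged. □

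For example, fix the parameters as in Corollary 3.2 and take $\epsilon=e^{-Kn}$. Suppose that half the eigenvalues equal $1$ and half equal $\Lambda\ge2$. Every unsized Broyden rule then needs $\Omega(n\log\Lambda)$ iterations in the worst case, while the schedule in part 2 needs $O(n+\log\Lambda)$. If instead half equal $1$ and half equal $1/\Lambda$, unsized BFGS needs $O(n)$ iterations, and either classical initial sizing raises the worst case to $\Omega(n\log\Lambda)$.

## 5 Conclusion

One may regard the iteration count for each initial spectrum as a separate criterion for choosing a Broyden rule. In the range covered by Corollary 3.2, these criteria do not conflict beyond a constant factor. BFGS and the other rules in $\Phi_O$ meet all of them at once, and the common value is of order $W(\lambda)+\log(1/\epsilon)$. The two ends of the spectrum contribute very differently to this value, which explains why sizing downward can be valuable and why sizing upward can be costly.

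Three questions remain. The upper and lower bounds do not match in their dependence on $\kappa$. They have not been matched when $\log(1/\epsilon)$ is small compared with $n$. Finally, a very small $B_0$ makes unit trial steps long, and the schedule in Theorem 4.1 repeatedly shrinks the accumulated matrix. We have not accounted for the resulting line search work, and we make no claim of superlinear convergence for that schedule.

## References

[1] R.H. BYRD. A multiobjective characterization of the Broyden class. Presented at ORSA/TIMS, 1990, as reported in [19].

[2] R.H. BYRD and J. NOCEDAL. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[3] R.H. BYRD, J. NOCEDAL, and Y. YUAN. Global convergence of a class of quasi-Newton methods on convex problems. *SIAM J. Numer. Anal.*, 24:1171–1190, 1987.

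[4] M. CONTRERAS and R.A. TAPIA. Sizing the BFGS and DFP updates: A numerical study. Technical Report TR91-19, Rice University, 1991.

[5] Y.-H. DAI. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.

[6] L.C.W. DIXON. Quasi-Newton algorithms generate identical points. *Math. Prog.*, 2:383–387, 1972.

[7] Q. JIN, R. JIANG, and A. MOKHTARI. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. arXiv:2404.16731.

[8] Q. JIN and A. MOKHTARI. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361.

[9] J. KUMADA, N. MARUMO, and A. TAKEDA. Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence. arXiv:2612.45875.

[10] B. LIU, Z. WANG, Z. WEN, L. ZHANG, and Y. YUAN. On the nonconvergence of the DFP method. arXiv:2608.21708.

[11] W.F. MASCARENHAS. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Prog.*, 99:49–61, 2004.

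[12] J. NOCEDAL and S.J. WRIGHT. *Numerical Optimization.* Second edition, Springer, New York, 2006.

[13] S.S. OREN and D.G. LUENBERGER. Self-scaling variable metric (SSVM) algorithms, Part I. *Management Sci.*, 20:845–862, 1974.

[14] M.J.D. POWELL. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings 9, pages 53–72, 1976.

[15] M.J.D. POWELL. How bad are the BFGS and DFP methods when the objective function is quadratic? *Math. Prog.*, 34:34–47, 1986.

[16] A. RODOMANOV. Global complexity analysis of BFGS. arXiv:2404.15051.

[17] A. RODOMANOV and Y. NESTEROV. New results on superlinear convergence of classical quasi-Newton methods. *J. Optim. Theory Appl.*, 188:744–769, 2021.

[18] D.F. SHANNO and K.H. PHUA. Matrix conditioning and nonlinear optimization. *Math. Prog.*, 14:149–160, 1978.

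[19] H. WOLKOWICZ and Q. ZHAO. An all inclusive efficient region of updates for least change secant methods. Technical Report CORR-92-27, University of Waterloo, 1992, revised 1993.
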